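# Extremely persistent loops in random spatial tessellations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tessellation-adapted persistence diagram is a tool for comparing random tessellations with microstructure data. We ask how persistent a feature of this diagram can be when the tessellation is pure noise. For Poisson point clouds, the largest ratio of death time to birth time grows more slowly than the logarithm of the window volume. We show that for loops in three-dimensional tessellations it grows polynomially. In a periodic window $W_n$ it is of order $|W_n|^{1/27}$ for the Poisson–Voronoi tessellation, and of order $|W_n|^{1/13}$ for Poisson–Laguerre tessellations with a weight density. In both cases we prove a Fréchet limit for the largest ratio and a Poisson limit for the diagram near the death axis. The extreme features encircle needle-shaped cells and involve exactly seven generators.

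## 1. Introduction

To decide whether a point of a persistence diagram reflects structure in the data, one must know what the null model produces by chance. A standard measure of prominence is the ratio of death time to birth time, which does not depend on the unit of length.

For point clouds, this ratio is well understood. Bobrowski, Kahle and Skraba [3] showed that for $N$ Poisson points its maximum in degree $q$ has order $(\log N/\log\log N)^{1/q}$. Bobrowski and Škraba [4] recently sharpened this to a law of large numbers, whose limit is the same for a large class of sampling densities. Poisson approximations for large lifetimes appear in [7, 10]. The slow growth has an isoperimetric explanation: a cycle of small simplices survives for long only if it has many vertices. Polynomial growth is known for random clique complexes [1], which have no ambient geometry.

For tessellations, Hirsch, Krebs and Redenbach [9] introduced a filtration in which each face enters at its circumradius, and proved central limit theorems for localized persistent Betti numbers. To our knowledge, the extremes of this diagram have not been studied. The closest results concern the sizes of single cells [6, 13]. For instance, the largest inradius has Gumbel fluctuations both in the Voronoi model and in Laguerre models with bounded weights [13].

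We show that the point-cloud picture fails for the filtration of [9], in two respects.

First, the largest ratio grows polynomially. A long thin cell can be encircled by a loop with a bounded number of very short edges, although every surface spanning the loop contains a long face.

Second, the exponent depends on the model. It separates Voronoi from Laguerre tessellations, however concentrated the weight density is. This pair was hard to separate in the simulations of [9, Table 1], where the persistence test rejected the Binomial–Voronoi hypothesis for 9.7% of the Binomial–Laguerre samples.

The exponents come from the following count. Six planes bound a bipyramid of width $\varepsilon$ and length of order one. Making them nearly contain a common line costs $\varepsilon^8$, and aligning the two halves costs $\varepsilon^5$. In the Voronoi model, the generator must also lie in this thin cell, with its six mirror images close by, which costs another $\varepsilon^{14}$. The main work is to prove that all other configurations are negligible.

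## 2. Model and main results

We work in $W_n=[0,n]^3$ with periodic boundary conditions. A generator $i$ has a location $x_i$ and a weight $w_i$, its squared radius. Its cell $C_i$ is the set where its power $\operatorname{pow}_i(z)=|z-x_i|^2-w_i$ is minimal among all generators.

### 2.1. Persistence ratios

The circumradius of a face is the radius of its smallest enclosing ball. As in [9], let $\mathcal K_s$ be the complex of all faces, including cells, with circumradius at most $s$. We use coefficients in $\mathbb Z/2$, and we apply neither localization nor noise.

Let $\Pi_{n,q}$ be the largest ratio of death time to birth time among the $q$-features with finite death time. We write $\{(B_i,D_i)\}_i$ for the finite points of the diagram in degree one.

### 2.2. The generating point process

The generators form a Poisson process of intensity $\tau>0$ with independent weights in $[0,\mu^2]$. We consider two models.

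- **(V)** The weights are constant. We put $\gamma=27$.
- **(L)** The weights have a bounded, almost everywhere continuous density $g$. We put $\gamma=13$.

These tessellations of $\mathbb R^3$ are almost surely normal: they are face-to-face, and each $q$-face lies in exactly $4-q$ cells [12]. Throughout,
$$\varepsilon=|W_n|^{-1/\gamma}.$$

### 2.3. Poisson and Fréchet limits

**Theorem 1 (The diagram near the death axis).** *In either model, there is a non-zero Radon measure $\mathfrak m$ on $(0,\infty)$ such that $\sum_i\delta_{(B_i/\varepsilon,\,D_i)}$ converges in distribution, in the vague topology on $[0,\infty)\times(0,\infty)$, to the Poisson process whose intensity measure gives mass $b^\gamma\mathfrak m(A)$ to $[0,b]\times A$.*

An integral expression for $\mathfrak m$ is given in (6).

**Theorem 2 (The most persistent loop).** *In either model, $c_*=\int s^\gamma\,\mathfrak m(\mathrm ds)$ is positive and finite, and for every $x>0$,*
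$$\lim_{n\to\infty}\mathbb P\big(\Pi_{n,1}\le x\,|W_n|^{1/\gamma}\big)=\exp(-c_*x^{-\gamma}).$$

In particular, consider the test that rejects (V) when $\Pi_{n,1}>|W_n|^{1/18}$. Its level tends to zero, and its power tends to one against every model (L). It requires no knowledge of $\tau$ or $g$.

Polynomial growth is specific to loops, and it requires thin cells.

**Theorem 3 (Cavities and packings).**

1. *In either model, $\mathbb P(\Pi_{n,2}\le C\log^2n)\to1$ for some constant $C$.*
2. *Suppose that every cell of a normal periodic Laguerre tessellation contains a ball of radius $r_-$ and has diameter at most $r_+$. Then $\Pi_{n,1}\le C(r_+/r_-)^{10}$ with an absolute constant $C$.*

Part 2 covers tessellations generated by sphere packings, where each cell contains its sphere.

## 3. Concluding remarks

The exponents $1/27$ and $1/13$ are small, and we make no claim about the power of the above test at practical sample sizes. Our results are compatible with the Gaussian limits in [9], whose localized Betti numbers discard thin faces.

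In dimension $p\ge4$, the parameter count from the introduction suggests that in degree $p-2$ the exponent $\gamma$ equals $3p^2$ in model (V) and $p^2+p+1$ in model (L). We have not proved this. Gibbs generators and the exact order of $\Pi_{n,2}$ also remain open.

# Supplementary material

## 4. Geometry of small non-bounding loops

A *loop* is a simple closed edge path. The *generators* of an edge are those of the three cells containing it. The generators of a loop are those of all cells meeting it. We write $\lesssim$ for inequality up to a constant factor.

This section is deterministic. In a normal Laguerre tessellation of $\mathbb R^3$, let $Z$ be a loop that is not a boundary in $\mathcal K_{2r}$. Assume that its diameter is at most $\rho=\delta r$, where $\delta\le1/4$.

Consider a path in $\mathbb R^3\setminus Z$ with both endpoints outside $\operatorname{conv}Z$, and close it up outside $\operatorname{conv}Z$. We call the path *odd* or *even* according to the resulting linking number with $Z$. This is well defined because $\mathbb R^3\setminus\operatorname{conv}Z$ is simply connected.

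**Lemma 4 (Axis).** *There are a cell $C_0$, a point $o\in\operatorname{conv}Z$ and a unit vector $e$ such that the segment $o+[-r,r]e$ is odd and lies in $\operatorname{int}C_0$. Every half-plane bounded by the axis $o+\mathbb Re$ meets $Z$.*

*Proof.* We describe spanning surfaces through a covering space, as in [5]. Take the double cover of $\mathbb R^3\setminus Z$ given by the linking number modulo 2, and fix a section of it outside $\operatorname{conv}Z$. Let $\mathcal B$ be a closed ball of radius $2r$ centered on $Z$.

Suppose that, for every cell $C$, all segments joining points of $\operatorname{int}C\setminus\mathcal B$ are even. Then each open cell carries a section that agrees with the fixed one outside $\mathcal B$. Let $S$ be the sum of the 2-faces across which these sections disagree. An edge lies in an odd number of faces of $S$ exactly when the monodromy around it is non-trivial, so $\partial S=Z$. All faces of $S$ lie in $\mathcal B$, and hence in $\mathcal K_{2r}$. This is a contradiction.

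Thus some open cell contains an odd segment with endpoints outside $\mathcal B$. It meets $\operatorname{conv}Z$ in a point $o$ and extends by more than $r$ on both sides of $o$. Finally, inside a half-plane avoiding $Z$, this segment could be deformed to a path avoiding $\operatorname{conv}Z$, so it would be even. ∎

Write points as $o+y+he$ with $y\perp e$. We call $y$ the horizontal component and $h$ the height. Put
$$G_i=\operatorname{pow}_0-\operatorname{pow}_i=u_i\cdot y+s_ih-a_i,\qquad (u_i,s_i)=2(x_i-x_0).\tag{1}$$
The cell $C_i$ is the set where $G_i$ is maximal. For $i\ne0$, the function $G_i$ is negative on the segment from Lemma 4 and non-negative on $C_i$. Since $Z$ lies within distance $\rho$ of $o$,
$$a_i>0,\qquad |s_i|\le a_i/r,\qquad u_i\cdot y\ge a_i/2\quad\text{for }(y,h)\in Z\cap C_i.\tag{2}$$
For each horizontal unit vector $\nu$, Lemma 4 and (2) give some $i\ne0$ with $u_i\cdot\nu\ge a_i/(2\rho)$. Therefore
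$$C_0\subseteq\{(y,h):|y|\le2\delta(r+|h|)\}.\tag{3}$$

Let $I$ consist of $0$ and the generators of $Z$. Put $k=\#I$, and let $\Xi_I$ be the Laguerre diagram of $I$ alone. Its open cells and relatively open 2-faces avoid $Z$. By (2), $a_i\le2\rho|u_i|$ for $i\in I$.

For the rest of this section, assume that the generators are in general position. After perturbing the odd segment, we may assume that no three of the $u_i$, $i\in I$, are collinear.

Fix $h_*\in(\rho,2\rho)$ such that the planes $h=\pm h_*$ contain no vertex of $\Xi_I$. If an open cell of $\Xi_I$ meets both planes, then by convexity all its segments joining them have the same parity. We assign this parity to its generator. Generator $0$ is odd. If $u_i$ is a vertex of $\operatorname{conv}\{u_l:l\in I\}$, then $i$ is even, because its cell contains a vertical segment far from $Z$.

**Lemma 5 (Seven generators).** *We have $k\ge7$.*

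*Proof.* The sections of $\Xi_I$ at heights $\pm h_*$ are dual to two triangulations of $\operatorname{conv}\{u_l\}$. The $m\ge1$ odd generators are interior vertices of both.

A triangulation with $N$ vertices, of which $N'$ lie on the boundary, has $3N-3-N'$ edges. Deleting the odd vertices therefore removes at least $3m$ edges. At least $3m-\binom m2$ of these join an odd generator to one that is not odd.

No such edge belongs to both triangulations. Otherwise the corresponding relatively open 2-face would meet both planes, and its two cells would have equal parity. Hence $6m-m(m-1)\le m(k-m)$, which gives $k\ge7$. ∎

Next we extract three nearly linear relations from $Z$. Put $m_0=32^3$.

**Lemma 6 (Three relations).** *Suppose that $Z$ has fewer than $m_0$ edges and that $\delta$ is sufficiently small. There are $\omega\in\{1,\frac12,\frac14,\dots\}$, edges $E_1,E_2,E_3$ of $Z$ with generators $(i_j,l_j,l_j')$, and numbers $\lambda_j\in[0,1]$ with the following properties. The edge $E_3$ may be absent. If it is absent, then $\omega\lesssim\delta$, and otherwise $\omega\gtrsim\delta$.*

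1. *We have $i_j\ne0$, and $i_j$ is not a generator of any edge later in the list.*
2. *Put $\eta_1=\eta_2=\delta$ and $\eta_3=\delta/\omega$. The coefficients of $\Delta_j=G_{i_j}-(1-\lambda_j)G_{l_j}-\lambda_jG_{l_j'}$, written as in (1), satisfy*
$$|\Delta u|\lesssim\eta_j|u_{i_j}|,\qquad|\Delta s|\lesssim a_{i_j}/r,\qquad|\Delta a|\lesssim\eta_ja_{i_j}.$$
3. *The angle between $u_{i_1}$ and $-u_{i_2}$ is $O(\omega)$. There are four generators in $I\setminus\{0\}$, including $i_1$ and $i_2$, with $a_i\lesssim\omega\rho|u_i|$.*

We call $i_j$ a *middle*, and $l_j,l_j'$ its *ends*.

*Proof.* **A single edge.** Consider an edge of $Z$ whose horizontal projection has length $\ell$, has distance $p$ from the origin, and subtends an angle $\theta\ge12\delta$ there. Then $\theta\le\ell/p$.

Order its generators by the component of $u$ normal to the projected edge, and let $i$ be the middle one. Choose $\lambda\in[0,1]$ so that $\Delta u$ is parallel to the projected edge. Write $\bar u=u_i-\Delta u$ and $\bar a=a_i-\Delta a$. Since $\Delta$ vanishes on the edge, (2) gives
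$$|\Delta s|\le\frac{a_i+\bar a}r,\qquad \ell|\Delta u|\le2\rho|\Delta s|,\qquad|\Delta a|\le p|\Delta u|+\rho|\Delta s|\le\frac{6\delta}\theta(a_i+\bar a).$$
It follows that $\bar a\le3a_i$. In particular $i\ne0$, since otherwise $\bar a>0=a_i$. Using $a_i\le2p|u_i|$, we obtain
$$|\Delta u|\le16(\delta/\theta)|u_i|,\qquad|\Delta s|\le4a_i/r,\qquad|\Delta a|\le24(\delta/\theta)a_i.$$

**Selection of the edges.** By Lemma 4, the arcs subtended by the edges cover the circle of directions. Choose $E_1$ with $\theta\ge2\pi/m_0$. By (2), all edges having a given generator $i\ne0$ are seen within an arc centered at $u_i/|u_i|$ of length at most $\pi-a_i/(\rho|u_i|)$. Hence some edge $E_2$ without generator $i_1$ has $\theta\ge\pi/m_0$.

Let $\Omega$ be the length left uncovered by the two arcs of $i_1$ and $i_2$. Then $a_{i_j}\le\Omega\rho|u_{i_j}|$ for $j=1,2$, and the angle between $u_{i_1}$ and $-u_{i_2}$ is at most $\Omega$. Choose $\omega\asymp\Omega$. If $\Omega\ge12m_0\delta$, take for $E_3$ an edge with $\theta\ge\Omega/m_0$ that has neither $i_1$ nor $i_2$ as a generator. Otherwise omit $E_3$.

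**The four generators.** If $\Omega>1$, any two further generators will do. Otherwise put $\nu_1=u_{i_1}/|u_{i_1}|$ and $\nu_2=-\nu_1$. For $E_j$ with $j\le2$, we have $\bar u\cdot\nu_j\ge|u_{i_j}|/4$, and hence $13\Omega\rho\,\bar u\cdot\nu_j>\bar a$. By linearity, some end $l$ of $E_j$ satisfies $13\Omega\rho\,u_l\cdot\nu_j>a_l$. In particular $l\ne0$. The sign of $u\cdot\nu_1$ distinguishes $i_1$ and its chosen end from $i_2$ and its chosen end. ∎

## 5. Proofs of Theorems 1 and 2

We first exclude some unlikely configurations. Let $L=(C\log n)^{1/3}$ with $C$ large. Standard Poisson estimates show that, with probability tending to one, every point has a generator within distance $L$, and every ball of radius $10L$ contains $O(\log n)$ generators. Each cell then lies within distance $2L$ of its generator.

Moreover, with probability tending to one, no ball of radius $\varepsilon\log n$ meets 32 cells. It suffices to check $O(n^3\varepsilon^{-3})$ balls of twice this radius. The generators of cells meeting such a ball lie within $3L$ of its center, and their powers at the center differ by $O(L\varepsilon\log n)$. The failure probability is therefore at most $n^3\varepsilon^{-3}\varepsilon^{31}(\log n)^{O(1)}=o(1)$.

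We work on these events. For large $n$ and $b=O(L\varepsilon)$, every loop in $\mathcal K_b$ then has fewer than $m_0$ edges, since $m_0$ consecutive edges would involve at least 32 cells. Such a loop has diameter at most $m_0b$ and lifts to a loop in $\mathbb R^3$.

**Needles.** Consider seven generators labeled $0,1,1',2,2',3,3'$. Put $v_i=2|x_i-x_0|$, and let $P_i=\{G_i=0\}$, with unit normal $n_i$ in the direction of $x_i-x_0$. Use the origin $o=P_1\cap P_{1'}\cap P_2$ and the direction $e=n_1\times n_2/|n_1\times n_2|$. Write the half-spaces $\{G_j\le0\}$ and $\{G_{j'}\le0\}$ as
$$\nu_j\cdot y+\varepsilon t_jh\le\varepsilon\alpha_j,\qquad(\nu_j+\varepsilon\psi_j\nu_j^\perp)\cdot y+\varepsilon t_{j'}h\le\varepsilon\alpha_j+\varepsilon^2c_j.\tag{4}$$
Here the $\nu_j$ are horizontal unit vectors, $\nu_j^\perp=e\times\nu_j$, and $t_1=t_2=\alpha_1=\alpha_2=c_1=0$.

The parameter $\vartheta$ consists of the remaining quantities in (4), together with

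- $x_0-o$, $w_0$ and the six $v_i$ in model (L);
- $(Y_0,h_0)$, where $x_0=o+\varepsilon Y_0+h_0e$, in model (V).

The measure $\mathrm d\vartheta$ is spherical measure for $\nu_1,\nu_2$, arc length for $\nu_3$, and Lebesgue measure for the other coordinates.

Let $\Theta_M$ be the set where all coordinates are bounded by $M$, $\alpha_3>0$, and $\operatorname{conv}\{\nu_1,\nu_2,\nu_3\}$ contains the horizontal disc of radius $1/M$ about $0$. In model (L) we also require $v_i\ge1/M$. A *needle* is a tuple with $\vartheta\in\Theta=\bigcup_M\Theta_M$, with $v_j<v_{j'}$ for all $j$, and with $v_1<v_2<v_3$. A *waist* of a needle is a loop that contains the edge with generators $\{0,1,1'\}$ and has all its generators in the needle.

**Their intensity.** Describe a plane by its normal $n$ and offset $p$. Given generator $0$, any other generator has intensity
$$\tau g(w)\,\frac{v^3}8\,\mathrm dv\,\mathrm dn\,\mathrm dp\quad\text{in (L)},\qquad\tau\,\frac{v^2}2\,\mathrm dn\,\mathrm dp\quad\text{in (V)},$$
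where $v=4(p-n\cdot x_0)>0$ in model (V).

We change variables successively. Up to factors $1+O(\varepsilon^2)$, the planes $P_1,P_2,P_{1'}$ contribute $\varepsilon^3|\nu_1\times\nu_2||t_{1'}|\,\mathrm do$, the plane $P_3$ contributes $\varepsilon^2$, and $P_{2'},P_{3'}$ contribute $\varepsilon^4$ each. In model (V), $\mathrm dx_0$ and the six factors $v_i^2$ contribute $\varepsilon^2$ each.

By the multivariate Mecke formula [11, Theorem 4.4], needles thus have intensity $\varepsilon^\gamma f_\varepsilon(\vartheta)\,\mathrm do\,\mathrm d\vartheta$. The functions $f_\varepsilon$ are uniformly bounded on each $\Theta_M$ and converge almost everywhere to
$$f=\tau^7|\nu_1\times\nu_2|\,|t_{1'}|\,F\,\mathbf 1\{0<\hat v_j<\hat v_{j'}\text{ for all }j,\ \hat v_1<\hat v_2<\hat v_3\}.\tag{5}$$
Here, for $i\in\{j,j'\}$,
$$\begin{aligned}
\text{(L)}\quad&\hat v_i=v_i,&F&=g(w_0)\prod_i\frac{v_i^3}8\,g\Big(w_0+v_i\nu_j\cdot(x_0-o)+\frac{v_i^2}4\Big),\\
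\text{(V)}\quad&\hat v_i=4(\alpha_j-\nu_j\cdot Y_0-t_ih_0),&F&=\prod_i\frac{\hat v_i^2}2.
\end{aligned}$$
The *dilation* by $z>0$ multiplies $t,\alpha,\psi,Y_0$ by $z$ and the $c_j$ by $z^2$. It multiplies the measure $f\,\mathrm d\vartheta$ by $z^\gamma$.

**The limiting death time.** Let $\mathcal P$ be the process of all other generators, and put
$$Q(h)=\{Y:\nu_j\cdot Y+\max(t_jh,t_{j'}h)\le\alpha_j\text{ for }j=1,2,3\}.$$
Let $J$ be the interval of heights $h$ such that $Q(h)\ne\varnothing$ and no generator of $\mathcal P$ has smaller power than generator $0$ at $o+he$. In model (V) we use the limiting location $x_0=o+h_0e$ here. If $J=[-h_-,h_+]$ with $h_\pm>0$, put $\mathfrak d=\min(h_-,h_+)/2$. Otherwise put $\mathfrak d=0$.

The proofs rest on two propositions, which we establish in Sections 5.1 and 5.2.

**Proposition 7 (Reduction to needles).** *For all $\Lambda,\zeta>0$ there is $M$ such that, for large $n$, the following holds with probability at least $1-\zeta$. Let $r\in2^{\mathbb Z}$, and let $Z$ be any loop with fewer than $m_0$ edges and diameter at most $\Lambda\varepsilon r$ that is not a boundary in $\mathcal K_{2r}$. Then $1/M\le r\le M$, and $Z$ is a waist of a needle with parameter in $\Theta_M$.*

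**Proposition 8 (A single needle).** *There is a finite function $\mathfrak b(\vartheta)$, homogeneous of degree one under dilation, with the following property. Fix $b,d>0$. For $f\,\mathrm d\vartheta\otimes\mathbb P$-almost all $(\vartheta,\mathcal P)$ with $\mathfrak b\ne b$ and $\mathfrak d\ne d$, and all sufficiently large $n$:*

1. *Any two waists in $\mathcal K_{\varepsilon b}$ are homologous in $\mathcal K_d$.*
2. *If $\mathfrak b>b$ or $\mathfrak d<d$, then every waist in $\mathcal K_{\varepsilon b}$ is a boundary in $\mathcal K_d$.*
3. *If $\mathfrak b<b$ and $\mathfrak d>d$, then $\mathcal K_{\varepsilon b}$ contains a waist, and no 2-face of $\mathcal K_d$ contains the edge $\{0,1,1'\}$.*

*Proof of Theorem 1.* Define
$$\mathfrak m(A)=\int_\Theta\mathbf 1\{\mathfrak b(\vartheta)\le1\}\,\mathbb P(\mathfrak d\in A)\,f(\vartheta)\,\mathrm d\vartheta.\tag{6}$$
By dilation, replacing $\mathfrak b\le1$ with $\mathfrak b\le b$ multiplies this integral by $b^\gamma$.

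The function $f$ is positive on a set of positive measure. In model (L), take small $v_i$ and take $w_0$ near a continuity point where $g>0$. Since also $\mathfrak b<\infty$ and $\mathbb P(\mathfrak d>0)>0$, we have $\mathfrak m\ne0$.

Let $N_M(b,d)$ count the needles with $\vartheta\in\Theta_M$, $\mathfrak b\le b$ and $\mathfrak d>d$. We exclude the countably many atoms of $\mathfrak b$ and $\mathfrak d$ as values of $b$ and $d$. Since $n^3\varepsilon^\gamma=1$, the mean of $N_M(b,d)$ converges to the corresponding integral over $\Theta_M$.

**Pairs.** The expected number of pairs of distinct needles with parameters in $\Theta_M$, within any fixed distance of each other, tends to zero.

Suppose first that the second needle has a generator outside the first. Given its other six generators, this one is confined to a set of measure $O(\varepsilon)$. In model (V), it is within $O(\varepsilon)$ of them. In model (L), it is within $O(\varepsilon)$ of the plane through three of them that span a triangle of area $\gtrsim1$. Integrating over this generator first gives the bound $O(n^3\varepsilon^{\gamma+1})=o(1)$.

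Now suppose that the two needles have the same generators. For almost every $\vartheta$, the rescaled locations converge to seven distinct points whose only collinear triples are the $\{0,j,j'\}$. The labeling is then eventually unique, and bounded convergence applies.

**Poisson limit.** We use the following form of the Chen–Stein bound [2, Theorem 2]. Suppose each indicator $X_a$ is independent of the family of those outside a neighborhood of $a$. Then the total variation distance from $(X_a)_a$ to independent Poisson variables with the same means is at most a constant times
$$\sum_{a\sim a'}\mathbb EX_a\,\mathbb EX_{a'}+\sum_{a\sim a',\,a\ne a'}\mathbb E[X_aX_{a'}].$$
Apply this to the indicators that a unit cube contains the origin of a needle, sorted according to finitely many thresholds $(b,d)$. Their range of dependence is bounded. The first sum is $O(n^{-3})$. The pair estimate controls the second sum and the cubes containing several needles. Hence the $N_M(b,d)$ converge jointly to the quadrant counts of a Poisson process.

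**Comparison with the diagram.** Let $\beta$ be the rank of $H_1(\mathcal K_{\varepsilon b})\to H_1(\mathcal K_d)$. Loops in $\mathcal K_{\varepsilon b}$ are contractible in the torus, so $\beta=\#\{i:B_i\le\varepsilon b,\ D_i>d\}$.

By the Mecke formula and bounded convergence, with probability tending to one all needles with parameter in $\Theta_M$ satisfy the conclusions of Proposition 8. By the pair estimate, they also have disjoint generator sets.

For a needle counted by $N_M$, the coefficient of its edge $\{0,1,1'\}$ vanishes on all boundaries in $\mathcal K_d$. The waists of these needles are therefore independent in $H_1(\mathcal K_d)$. Thus $\beta\ge N_M$ with probability tending to one, for every $M$.

Conversely, apply Proposition 7 with $2r\le d<4r$ and $\Lambda=4m_0b/d$. Together with parts 1 and 2 of Proposition 8, it gives $\beta\le N_M$ with probability at least $1-\zeta-o(1)$, once $M$ is large.

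For $M'>M$, the limiting Poisson variable of $N_{M'}-N_M$ consequently has mean at most $-\log(1-\zeta)$. So $\mathfrak m((d,\infty))<\infty$. Letting $M\to\infty$ shows that the quadrant counts of the diagram converge jointly to those of the asserted process. Taking differences gives the counts in rectangles. ∎

*Proof of Theorem 2.* Suppose that $D_i/B_i>x/\varepsilon$, and choose $r\in2^{\mathbb Z}$ with $2r<D_i\le4r$. Some loop in $\mathcal K_{B_i}$ is not a boundary in $\mathcal K_{2r}$. Since $B_i\le2L\varepsilon/x$, it has fewer than $m_0$ edges and diameter at most $4m_0\varepsilon r/x$.

By Proposition 7, with probability at least $1-\zeta$ all points $(B_i/\varepsilon,D_i)$ in the region $\{(b,d):d>xb\}$ lie in a fixed compact subset of $[0,\infty)\times(0,\infty)$. By Theorem 1, the limiting intensity of the rest of this region is at most $-\log(1-\zeta)$. The total intensity of the region, $c_*x^{-\gamma}$, is therefore finite, and it is positive because $\mathfrak m\ne0$. Letting $\zeta\to0$ gives convergence of the void probability. ∎

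### 5.1. Proof of Proposition 7

Put $\delta=\Lambda\varepsilon$ and apply Section 4 to a loop $Z$ as in the statement. We have $r\le L$ and $7\le k<32$. Let $T\in2^{\mathbb Z}$ satisfy $T\le r+|x_0-o|<2T$, so that $r\le T\lesssim L$.

The main estimate is that a loop with given $(k,r,T,\omega)$ occurs with probability at most a constant times
$$\delta^{2(k-7)}\,\omega\,(r/T)^3\,T\exp(-cT^3).\tag{7}$$
The positive constant $c$ may change from line to line.

**Step 1: Discretization.** Put $\sigma=1+T$ in model (L), and $\sigma=\delta T$ in model (V). We claim that $|u_i|\lesssim\sigma$ for $i\in I$. In model (L), this follows by comparing powers at a point of $Z\cap C_i$.

In model (V), write $x_0-o=(y_0,h_0)$. Since $x_0\in C_0$, (3) gives $|y_0|\lesssim\sigma$. Moreover,
$$a_i=u_i\cdot y_0+s_ih_0+(|u_i|^2+s_i^2)/4,\tag{8}$$
so that by (2),
$$\frac{|u_i|}4+\frac{u_i}{|u_i|}\cdot y_0\le\frac{a_i}{|u_i|}\Big(1+\frac{|h_0|}r\Big).$$
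This proves the claim. Adding these inequalities for $i_1$ and $i_2$ and using part 3 of Lemma 6, we also get
$$|u_{i_1}|+|u_{i_2}|\lesssim\omega\sigma\qquad\text{in model (V)}.\tag{9}$$

Put $\kappa=\omega$ in model (L) and $\kappa=1$ in model (V). Let $\kappa_i=\kappa$ for the four generators from Lemma 6, and $\kappa_i=1$ for the others.

Replace $e$ by the nearest $e'$ in a $\kappa\delta$-net of the sphere. Replace $o$ by the nearest point $o'$ of a lattice with mesh $\kappa\rho$ perpendicular to $e'$ and mesh $\rho$ along $e'$. The number of frames $(o',e')$ is $O(n^3\kappa^{-4}\delta^{-5}r^{-3})$.

Consider an affine function with gradient of norm $N$ and vertical slope $s$. The replacement changes its vertical slope by $O(\kappa\delta N)$, and its value at the origin by $O(\kappa\rho N+\rho|s|)$. In the new frame, write $G_i=\sigma(U_i\cdot y+\delta S_ih-\rho A_i)$. Then (2) and Lemma 6 give
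$$|U_i|\lesssim1,\qquad|S_i|+|A_i|\lesssim\kappa_i|U_i|,\tag{10}$$
and, for a middle $i=i_j$,
$$|\Delta U|\lesssim\eta_j|U_i|,\qquad|\Delta S|\lesssim|U_i|,\qquad|\Delta A|\lesssim\eta_j\kappa_i|U_i|.\tag{11}$$
Its ends $l,l'$ have equal power at a point within $O(\rho)$ of $o'$, so
$$|A_l-A_{l'}|\lesssim|U_l-U_{l'}|+\delta|S_l-S_{l'}|.\tag{12}$$

One of the points $o\pm re\in C_0$ has distance at least $T/2$ from $x_0$. For large $T$, a ball of radius $T/4$ about one of $o'\pm re'$ thus contains no generator. This contributes a factor $O(\exp(-cT^3))$ in the Mecke formula.

We now bound the expected number of frames and tuples satisfying these constraints. There are boundedly many ways to assign the roles in Lemma 6. We integrate over $i_1$ first, then $i_2$, then $i_3$, and then the other generators. By part 1 of that lemma, no middle occurs in the relation of a later one.

**Step 2: Model (L).** Generator $0$ contributes $O(T^3)$. Each other generator has intensity $O(\sigma^4\delta^2r)\,\mathrm dU\,\mathrm dS\,\mathrm dA$, and (10) confines it to volume $O(\kappa_i^2)$.

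For a middle, the bounded vector $(U_i,A_i/\kappa_i)\in\mathbb R^3$ lies within $O(\eta_j)$ of a segment determined by its ends. This gives an additional factor $O(\eta_j^2)$. If $E_3$ is absent, then $\eta_3\gtrsim1$, so we may still include its factor. The total is at most a constant times
$$n^3\omega^{-4}\delta^{-5}r^{-3}\cdot T^3\exp(-cT^3)\cdot(\sigma^4\delta^2r)^{k-1}\cdot\omega^8\cdot\delta^6\omega^{-2}.$$
The power of $\delta$ is $2k-1$. Since $n^3\delta^{13}=\Lambda^{13}$, this proves (7).

**Step 3: Model (V).** Write $x_0=o'+\sigma Y+T\chi e'$ and $q=r/T$. Then $|Y|\lesssim1$ and $q+|\chi|\asymp1$. Generator $0$ has intensity $O(\sigma^2T)\,\mathrm dY\,\mathrm d\chi$, and every other generator has intensity $O(\sigma^3\delta)\,\mathrm dU\,\mathrm dS$. Identity (8) becomes
$$qA_i=U_i\cdot Y+\chi S_i+(|U_i|^2+\delta^2S_i^2)/4.\tag{13}$$

Fix $U_i$, and suppose that $A_i$ is confined to an interval of length $O(\eta|U_i|)$, where $\delta\le\eta\lesssim1$. Then $S_i$ is confined to a set of measure
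$$O\big(q|U_i|\,\eta/(|\chi|+\eta)\big).\tag{14}$$
Indeed, if $|\chi|\ge\min(\eta,c)$ for a small constant $c$, then the right side of (13) has derivative comparable to $\chi$ in $S_i$. Otherwise $q\asymp1$, and (10) suffices. Taking $\eta=1$ shows that each non-middle contributes volume $O(q)$.

For a middle $i=i_j$, we may take $\eta=\eta_j$. To see this, fix $U_i$ and the ends. By (11), any two admissible values $\lambda,\tilde\lambda$ satisfy
$$|\lambda-\tilde\lambda||U_l-U_{l'}|\lesssim\eta_j|U_i|,\qquad|\lambda-\tilde\lambda||S_l-S_{l'}|\lesssim|U_i|.$$
Now (11) and (12) confine $A_i$ as required.

It remains to bound the area available to $U_{i_j}$. Put $b_j=|U_{l_j}-U_{l_j'}|$ and $\ell_j=\min(\lambda_j,1-\lambda_j)b_j$. Subtract from (13) for the middle the convex combination of (13) for its ends. By (11), this gives $\lambda_j(1-\lambda_j)b_j^2\lesssim|\chi|+\eta_j$, and hence
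$$\ell_j^2\le\ell_jb_j\lesssim|\chi|+\eta_j.$$
Put $H=|\chi|+\delta$, and let $b_0$ be the smallest distance between the vectors $U_i$ of two non-middles, including $U_0=0$. We claim that
$$\ell_1+\delta\lesssim H^{1/2},\qquad\ell_2+\delta\lesssim\min\Big(H^{1/2},\frac H{\omega b_0}\Big),\qquad\ell_3+\eta_3\lesssim\frac{|\chi|+\eta_3}{b_0}.\tag{15}$$
The last bound holds because both ends of $E_3$ are non-middles. Only the bound $H/(\omega b_0)$ needs further comment, and it is immediate if $b_2\ge b_0/2$. Otherwise $E_3$ is present and one end of $E_2$ is $i_3$. The other end is then the non-middle nearest to $U_{i_3}$, so $b_2\lesssim\ell_3+\eta_3\lesssim H/(\omega b_0)$.

The vector $U_{i_j}$ lies within $O(\eta_j|U_{i_j}|)$ of two segments whose lengths are bounded by (15). Combine this with (9) and (14), using the geometric mean of the two bounds for $\ell_2$. Up to constants, the three middles contribute at most
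$$q\delta^2\omega^2H^{-1/2},\qquad q\delta^2\omega^{3/2}H^{-1/4}b_0^{-1/2},\qquad q\delta^2\omega^{-2}b_0^{-1}.$$
If $E_3$ is absent, the third expression dominates the contribution of a non-middle.

The singular factor $H^{-3/4}b_0^{-3/2}$ has a uniformly bounded integral over $\chi$ and the planar vectors $U_i$. The total is therefore at most a constant times
$$n^3\delta^{-5}r^{-3}\cdot\sigma^2T\exp(-cT^3)\cdot(\sigma^3\delta q)^{k-1}\cdot\delta^6\omega^{3/2}.$$
The power of $\delta$ is $4k-1$. Since $n^3\delta^{27}=\Lambda^{27}$, this again proves (7).

**Step 4: Removing degenerate configurations.** The bound (7) is summable over dyadic $r\le T$ and $\omega\le1$. Outside an event of probability at most $\zeta/2$, for large $n$ we thus have $k=7$, and $(r,T,\omega)$ belongs to a fixed finite set. In particular, $E_3$ is present.

Call the configuration *$\xi$-regular* if, in addition, all $\lambda_j$ lie in $[\xi,1-\xi]$, and any three of the four non-middle vectors $u_i/\sigma$ span a triangle of area at least $\xi$.

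For small $\xi$ and large $n$, irregular configurations have probability at most $\zeta/4$. In model (V), first discard small $|\chi|$, using the integrability in Step 3. In the remaining range, and in model (L), each middle contributes volume $O(\delta^2)$. This improves to $O(\delta^2(\xi+\delta))$ if $\lambda_j\notin[\xi,1-\xi]$. Finally, the change of frame alters the triangle areas by $O(\delta)$, and the set of non-middles spanning a small triangle has small volume.

**Step 5: Regular configurations are needles.** It suffices to show that every sequence of $\xi$-regular configurations with $n\to\infty$ has a subsequence consisting of waists of needles in one set $\Theta_M$.

Return to the frame of Lemma 4. Put $a_*=\max_{i\in I}a_i$ and $y=a_*Y/\sigma$. Along a subsequence, the roles of the generators are fixed and the $\lambda_j$ converge. By (2), we may also assume that $G_i/a_*$ converges to an affine function $g_i(Y)$, uniformly for bounded $Y$ and $|h|\le2\rho$.

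Label the non-middles $0,1',2',3'$. By Lemma 6, the function of each middle is a proper convex combination of those of its ends. Recursively, it is a convex combination of $g_0=0,g_{1'},g_{2'},g_{3'}$. Its support in this combination is the union of the supports of its ends, and has at least two elements.

No limiting gradient of a middle is therefore an extreme point of the hull of all limiting gradients. So each extreme non-middle is, for large $n$, a vertex of $\operatorname{conv}\{u_i\}$, and hence even. Since $0$ is odd, the gradients of $g_{1'},g_{2'},g_{3'}$ form a triangle with $0$ in its interior, and $1',2',3'$ are even. The values $g_{j'}(0)$ are non-positive and their minimum is $-1$. Thus $Q=\{g_{1'},g_{2'},g_{3'}\le0\}$ is a non-degenerate triangle.

Take a short segment crossing the side $\{g_{j'}=0\}$ of $Q$ at an interior point, and form its product with $[-h_*,h_*]$. For large $n$, only generators with support in $\{0,j'\}$ can be maximal on this rectangle. Its inner vertical side lies in the open cell of $0$ in $\Xi_I$, and its outer vertical side lies in that of $j'$. These sides have different parities, so $Z$ meets the rectangle.

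Hence some middle has support $\{0,j'\}$. As there are three middles, there is exactly one for each $j$, and we label it $j$. Its ends must be $0$ and $j'$. In particular $v_j<v_{j'}$, and the edge $\{0,j,j'\}$ of $Z$ meets any such rectangle for large $n$. Renumber the pairs so that $v_1<v_2<v_3$.

It remains to bound the parameter. The edge $\{0,1,1'\}$ contains two points within $\rho$ of $o$ at which $G_2/a_*$ has different limits. So $P_1\cap P_{1'}\cap P_2$ lies within $O(\rho)$ of $o$. Its $Y$-coordinate tends to the corner of $Q$ opposite side 3, which gives $\alpha_3>0$. The direction of $P_1\cap P_2$ is within $O(\delta)$ of $\pm e$.

The normalized functions $G_i/|\nabla G_i|$ have vertical slope $O(\delta)$ and value $O(\rho)$ at $o$. By part 2 of Lemma 6, those of $j$ and $j'$ differ by $O(\delta)$ in gradient, and by $O(\delta\rho)$ in value within distance $O(\rho)$ of $o$. Since $\rho\asymp\delta\asymp\varepsilon$, all parameters in (4) are bounded. Step 1 bounds the remaining coordinates. The lower bounds in the definition of $\Theta_M$ follow from the limiting gradients. ∎

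### 5.2. Proof of Proposition 8

The argument involves only generators within an almost surely finite distance of $o$, so we may work in $\mathbb R^3$. We may assume that $t_j\ne t_{j'}$ and $0<\hat v_j<\hat v_{j'}$. After division by $\varepsilon$ in model (L), and by $\varepsilon^2$ in model (V), the function $G_i(\varepsilon Y,h)$ converges locally uniformly to
$$\hat v_i(\nu_j\cdot Y+t_ih-\alpha_j),\qquad i\in\{j,j'\}.\tag{16}$$

**Step 1: Edges near $o$.** Consider the diagram of the seven generators in a ball of radius $O(\varepsilon)$ about $o$. The limit is (16) with $h=0$, together with the zero function of generator $0$.

Outside the triangle $Q(0)$, only primed generators can be maximal. Not all three can be, since the $\nu_j$ positively span the plane. On the open side $j$ of $Q(0)$, the maximizers are $0,j,j'$. At each corner there are five maximizers.

By (4), the line $P_j\cap P_{j'}$ satisfies $(t_{j'}-t_j)h=\varepsilon c_j-\psi_j\nu_j^\perp\cdot y$. Thus $E_j=\{0,j,j'\}$ is an edge within $O(\varepsilon)$ of $o$, and in the limit it joins the two corners of side $j$. Any other edge contained in the ball stays near one corner. Consequently, a cycle in the ball contains all three edges $E_j$ or none of them.

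If $\mathfrak d=0$, then almost surely cells of $\mathcal P$ cover a neighborhood of $o$. There is then no waist, and we are done. Assume from now on that $\mathfrak d>0$, so that $\mathcal P$ does not affect the ball.

A loop in the ball containing no $E_j$ has at most five generators. By Lemma 5, it is a boundary in $\mathcal K_d$. Waists in $\mathcal K_{\varepsilon b}$ lie within $O(\varepsilon)$ of $o$, and the sum of two of them contains no $E_j$. This proves part 1.

**Step 2: A spanning surface.** By (4), the cell $C_0$ lies in $\{|y|\lesssim\varepsilon(1+|h|)\}$, and it converges to the segment $o+[-h_-,h_+]e$. Also by (4), $(t_j-t_{j'})h\ge-O(\varepsilon)$ on its face $\{0,j\}$, while $(t_j-t_{j'})h\le O(\varepsilon)$ on its face $\{0,j'\}$. Faces shared with generators of $\mathcal P$ stay away from height zero.

The faces of $C_0$ therefore split into upper faces, on which $h\ge-O(\varepsilon)$, and lower faces, on which $h\le O(\varepsilon)$. The common boundary $W$ of these two families lies within $O(\varepsilon)$ of $o$ and contains each $E_j$. Upper faces have circumradius at most $h_+/2+o(1)$, and lower faces at most $h_-/2+o(1)$. So $W$ is a boundary in $\mathcal K_d$ if $\mathfrak d<d$. By Step 1, the same then holds for every waist in $\mathcal K_{\varepsilon b}$.

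**Step 3: The birth time.** Let $B_\varepsilon(\vartheta)$ be the first level at which $E_1$ lies on a loop of the seven-generator diagram. The cycle $W$ shows that $B_\varepsilon=O(\varepsilon)$.

For fixed $\vartheta$, the generators are semialgebraic functions of $\varepsilon$, and hence so is $B_\varepsilon$. A bounded semialgebraic function of one variable has one-sided limits [8, Chapter 3]. We put $\mathfrak b=\lim_{\varepsilon\to0}B_\varepsilon/\varepsilon$. Dilating $\vartheta$ by $z$ has the same effect as replacing $\varepsilon$ by $z\varepsilon$, so $\mathfrak b$ is homogeneous of degree one.

For small $\varepsilon$, the complex $\mathcal K_{\varepsilon b}$ contains a waist if $\mathfrak b<b$, and none if $\mathfrak b>b$. This completes part 2 and gives the first assertion of part 3.

**Step 4: The three faces at $E_1$.** Reversing the height if necessary, assume that $t_1>t_{1'}$. For $-h_-<h<h_+$, the triangle $Q(h)$ is non-degenerate, and $\mathcal P$ does not affect a neighborhood of $o+he$. By (16), the face $\{0,1\}$ eventually reaches any given height in $(0,h_+)$, and the face $\{0,1'\}$ any given height in $(-h_-,0)$.

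For the face $\{1,1'\}$, fix $h\in(0,h_+)$. The limits (16) for $1$ and $1'$ agree on the line
$$\nu_1\cdot Y+t_1h-\alpha_1=\frac{\hat v_{1'}(t_1-t_{1'})h}{\hat v_{1'}-\hat v_1}>0.$$
This line lies beyond side 1 of $Q(h)$, so it contains a point strictly satisfying the other two inequalities of $Q(h)$. At this point the two functions exceed all the others, and they have different horizontal gradients. Hence the face $\{1,1'\}$ reaches height $h$ for small $\varepsilon$.

All three faces contain $E_1$, whose height tends to zero. Their circumradii are therefore at least $\mathfrak d-o(1)$, which proves part 3. ∎

## 6. Proof of Theorem 3

**Part 1.** On the events from the beginning of Section 5, every ball of radius $2L$ meets at most $N=O(\log^2n)$ two-dimensional faces. Suppose that a finite 2-feature $(B,D)$ has $D>2NB$.

Since $D\le2L$, there is no chain of $N+1$ distinct 2-faces of $\mathcal K_B$ in which each meets the next. Every connected union of such faces therefore has diameter at most $2NB$. A 2-cycle supported on such a union bounds a sum of cells in its convex hull, and these cells have circumradius at most $2NB<D$. So all classes of $H_2(\mathcal K_B)$ die before $D$, which is a contradiction.

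**Part 2.** Work in the periodic tessellation of $\mathbb R^3$. By volume comparison, a ball of radius $r_+$ meets $O((r_+/r_-)^3)$ cells, and hence at most $N=O((r_+/r_-)^9)$ edges.

Let $(B,D)$ be a finite 1-feature with $D>16NB$. Since $D\le r_+$, the same chain argument shows that every loop in $\mathcal K_B$ lifts to a closed loop with at most $N$ edges. One of these loops is not a boundary in $\mathcal K_{D/2}$.

Apply Lemma 4 with $r=D/4$ and $\delta=4NB/D$. By (3), some cell lies within distance $4\delta r_+$ of a line. Hence $r_-\le4\delta r_+$, that is, $D/B\le16Nr_+/r_-$. ∎
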